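# Self-generated thresholds in perceptrons

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smallest error rate of a spherical perceptron storing $\alpha N$ unbiased random binary patterns with stability $\kappa>0$ is studied rigorously, with the limit $N\to\infty$ taken first. For fixed $\kappa<1$ and $\alpha\to\infty$, we show that a perceptron without threshold builds one: every optimal weight vector condenses onto a single input. The error rate approaches $\frac12$ as $C(\kappa)/(\alpha\log\alpha)$, with an explicit constant. With a true threshold and any fixed $\kappa>0$, no weight remains large and the approach is as $\log\log\alpha/(8\kappa\alpha\sqrt{2\log\alpha})$. In the limit $\kappa\to0$, condensation sets in discontinuously at loads of order $\kappa^{-2}$: at such loads the large weights carry either almost none or more than 70% of the squared norm.

## 1. Introduction

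The statistical mechanics of storage in a perceptron begins with Gardner's calculation of its capacity [1]. Above capacity some patterns must be given up, and the smallest attainable error rate has been studied at increasing levels of replica symmetry breaking [2–4]. West and Saad [5] added a threshold to this problem. For unbiased binary patterns and stability $\kappa>0$, they predicted a continuous transition at which the threshold leaves zero. As the load $\alpha$ grows, their error rate $\epsilon$ tends to $\frac12$ with a threshold and to the larger value $1-H(\kappa)$ without one, where $H$ is the standard Gaussian tail. They derived the approach to $\frac12$ for Ising weights, but found no closed form for spherical weights.

Here we ask whether a perceptron that is denied a threshold will build one, and how good the substitute is. Binary inputs offer a way to do so. Multiplying each pattern and its target by the first input bit changes no stability and makes that input constant, so the first weight acts as a threshold. Unlike a true threshold, it has to be paid for out of the norm. It also has many competitors: a majority vote of a few inputs can clear the same margin, and weights can be mixed on any number of scales. The replica calculation sees none of these vectors, because it treats the activation as Gaussian.

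We find that, for fixed $0<\kappa<1$ and large load, a single input wins. Letting $N\to\infty$ and then $\alpha\to\infty$, every optimal unit weight vector $w$ satisfies

$$\|w\|_\infty\to1,\qquad \tfrac12-\epsilon\simeq\frac z2\left(\frac{1-\kappa}{1+\kappa}\right)^2\frac1{\alpha\log\alpha},\tag{1}$$

where $z>1$ solves $1+\log z=4\kappa z/(1+\kappa)^2$. The limit $1-H(\kappa)$ therefore fails for binary inputs on the full sphere. With a true threshold $\theta$ and any fixed $\kappa>0$, we find instead

$$\|w\|_\infty\to0,\qquad|\theta|\simeq\sqrt{2\log\alpha},\qquad\tfrac12-\epsilon\simeq\frac{\log\log\alpha}{8\kappa\alpha\sqrt{2\log\alpha}},\tag{2}$$

which supplies the law missing from [5]. We also show that, as $\kappa\to0$, the condensation of the weights begins with a jump, at loads of order $\kappa^{-2}$.

Several rigorous results are close to ours. At zero stability, $\frac12-\epsilon$ is of order $\alpha^{-1/2}$ [6]. A variational formula for the positive-temperature free energy of the spherical perceptron with a bounded continuous potential is given in [7]. Moment methods have been used to bound the projections of a Gaussian point cloud [8] and to find the capacity at very negative stability [9]. Gaussian universality holds for many training problems [10, 11]. Montanari and Saeed [11] prove it when a minimizer is delocalized, and their example 2 uses a specially chosen loss to show that a coordinate vector can destroy it for binary data. That mechanism is thus known. To our knowledge, the optimality of a single input, the laws (1) and (2), and the jump are new.

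In section 2 we define the model, count the patterns that fit into a remote half-space, and reduce an arbitrary perceptron to this count. In section 3 we deduce the error rates and the transition. Section 4 summarizes the results and lists what remains open.

## 2. Moment calculation for the Boolean perceptron

At large load, a good perceptron follows a simple rule on almost all patterns and stores a few exceptions. Section 2.1 fixes the notation. Section 2.2 determines how many exceptions can be stored, and section 2.3 shows that every good perceptron has this form.

### 2.1. The model and standard estimates

The inputs $\xi^\mu\in\{-1,1\}^N$ and targets $\zeta^\mu\in\{-1,1\}$, for $\mu=1,\dots,p=\alpha N$, are independent and uniform. So are the vectors $x^\mu=\zeta^\mu\xi^\mu$. A perceptron has a unit weight vector $w\in\mathbb R^N$ and a threshold $\theta$. It stores a pattern if

$$\zeta h\ge\kappa,\qquad h=w\cdot\xi-\theta .$$

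The error rate $\epsilon$ is the fraction of patterns not stored. We write

$$\Delta=\alpha(\tfrac12-\epsilon),\qquad L=\log\alpha,$$

so that $p/2+N\Delta$ patterns are stored. An *optimal* perceptron maximizes $\Delta$, either over $(w,\theta)$ or, without threshold, over $w$ with $\theta=0$.

'With high probability' (w.h.p.) refers to $N\to\infty$ at fixed $\alpha$ and $\kappa$. The notation $F\simeq G$ means that, for each $\delta>0$ and all sufficiently large $\alpha$, w.h.p. $|F/G-1|\le\delta$ for every optimal perceptron. The limits of $\|w\|_\infty$ are understood in the same way. Constants $c,C>0$ are independent of $N$ and $\alpha$. We set $\operatorname{sgn}0=1$ and ignore the rounding of numbers proportional to $N$.

Besides the classical inequalities, we use four estimates.

**(E1)** Consider a class of events for $(\xi,\zeta)$ with Vapnik–Chervonenkis dimension $O(N)$, such as Boolean combinations of a bounded number of half-spaces. For $\alpha\ge3$, w.h.p. the empirical frequency $\hat P$ of every event in the class satisfies

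$$|\hat P(\mathcal A)-P(\mathcal A)|\le C\sqrt{\gamma\log(2/\gamma)/\alpha},\qquad\gamma=\max\{P(\mathcal A),L/\alpha\}.$$

This is the relative deviation bound of [12], applied at dyadic values of $\gamma$.

**(E2)** Let $K$ be a function of independent variables that changes by at most one when one variable changes. Suppose that $K\ge k$ can always be certified by the values of $k$ variables. Talagrand's inequality gives $P(K\ge k)\,P(K\le k-s\sqrt k)\le e^{-s^2/4}$ [13, theorem 7.7.1].

**(E3)** Let a $k\times N$ matrix, $k\le N$, have independent, centred, uniformly bounded entries of unit variance. Its singular values lie within $C(\sqrt k+s)$ of $\sqrt N$ with probability at least $1-2e^{-s^2}$ [14, theorem 4.6.1].

**(E4)** For fixed $j$, w.h.p. $|\sum_\mu\zeta^\mu f(\xi^\mu)|\le N^{2/3}$ for all $\pm1$-valued functions $f$ of at most $j$ inputs. There are polynomially many such functions, so this follows from Hoeffding's inequality.

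### 2.2. Patterns in a remote half-space

For $r>1$, define $z=z(r)>1$, $\Psi$ and $D$ by

$$z-1-\log z=\frac z{r^2},\qquad\Psi(r)=\frac z{2r^2},\qquad D=r^2\left(1-\frac1z\right)-1=\frac{\log z}{2\Psi}.\tag{3}$$

The function $(z-1-\log z)/z$ increases from 0 to 1 on $z>1$. Hence $z$ is well defined, and $\Psi=\frac12(z-1-\log z)$ is continuous and strictly decreasing in $r$. Since $(1+\log z)/z=1-r^{-2}$,

$$D\sim2(r-1),\qquad\Psi(r)\sim\frac{\log[1/(r-1)]}{4(r-1)}\qquad(r\downarrow1).\tag{4}$$

In this section $r$ may depend on $\alpha$, subject to $1+c_0/\sqrt L\le r\le C_0$ for fixed $c_0,C_0>0$. In that range

$$D\ge c/\sqrt L,\qquad c\le\Psi\le C\sqrt L\log L,\qquad z\ge1+c.\tag{5}$$

#### 2.2.1. The first moment

We measure the remoteness of a half-space $\{v\cdot x\ge B\}$ by its Chernoff exponent

$$\Lambda_v^*(B)=\sup_{s\ge0}\,[sB-\Lambda_v(s)],\qquad\Lambda_v(s)=\sum_j\log\cosh(sv_j).$$

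This lets us treat localized and delocalized vectors together.

**Proposition 1.** *Fix $\delta,C_1>0$. For large $\alpha$, w.h.p. every $v\in\mathbb R^N$ and $B$ with $\Lambda_v^*(B)\ge r^2(L-C_1L^{1/3})$ satisfy*

$$\#\{\mu\le p:v\cdot x^\mu\ge B\}\le(1+\delta)\Psi(r)N/L .$$

*Proof.* Put $\beta=(1+\delta)\Psi/L$ and $k=\beta N$. Let

$$I(y)=\tfrac12(1+y)\log(1+y)+\tfrac12(1-y)\log(1-y)$$

be the Legendre transform of $\log\cosh$. If $k$ patterns lie in the half-space, their mean $y$ satisfies $sB\le s\,v\cdot y\le\Lambda_v(s)+\sum_jI(y_j)$ for all $s\ge0$. Therefore

$$\sum_jI(y_j)\ge r^2(L-C_1L^{1/3}),\tag{6}$$

a condition in which $v$ no longer appears.

For a fixed set of $k$ patterns the $y_j$ are independent. As $N\to\infty$, $kI(y_j)$ converges in law to $g^2/2$, with $g$ standard Gaussian. Chernoff's bound $P(kI(y_j)\ge s)\le2e^{-s}$ provides uniform integrability, so $E\,e^{(1-1/z)kI(y_j)}\to\sqrt z$.

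By Markov's inequality and a union bound over at most $(e\alpha/\beta)^k$ sets, the probability that some set satisfies (6) is at most $e^{NF+o(N)}$, where

$$F=\beta\log\frac{e\alpha}\beta+\tfrac12\log z-\beta(1+D)(L-C_1L^{1/3}).$$

By (3) and (5), $F=\frac12\log z\,[1-(1+\delta)(1-O(L^{-1/6}))]$, which is negative for large $\alpha$. ∎

#### 2.2.2. The second moment

Set $A=\sqrt{2L+4\log L}$. By Hoeffding's inequality, any fixed unit vector $u$ has

$$P(u\cdot x>A)\le\frac1{\alpha L^2}.\tag{7}$$

**Proposition 2.** *Fix $0<\delta<1$ and let $n=\alpha N/3$. For large $\alpha$, w.h.p. some unit vector $u$ satisfies*

$$\#\{\mu\le n:u\cdot x^\mu\ge rA\}\ge(1-\delta)^2\Psi(r)N/L .$$

We first find a direction in which the patterns reach a lower level $b$, and then raise them all by an orthogonal correction. The final use of concentration follows Frieze [15].

*Proof.* With $C_2$ a large constant, put

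$$\beta=(1-\delta)\Psi/L,\qquad k=\beta N,\qquad b^2=2(1+D)L+L^{1/3},\qquad\tau=C_2\sqrt{\beta\log L}.$$

By (5), $b^2$ is of order $L$, while $\beta$ and $\tau$ tend to zero as $\alpha\to\infty$.

Let $\omega$ be the uniform probability measure on the unit sphere. The set $U=\{u:\|u\|_\infty\le N^{-1/3}\}$ has $\omega(U)\to1$. By the Berry–Esseen theorem, uniformly on $U$,

$$P(b\le u\cdot x\le b+1/b)\to\nu:=P(b\le g\le b+1/b)\ge c\,b^{-1}e^{-b^2/2}.$$

For $u\in U$ and a set $\mathcal S$ of $k$ indices, call $(u,\mathcal S)$ *good* if

(i) $b\le u\cdot x^\mu\le b+1/b$ for all $\mu\in\mathcal S$;

(ii) the $k\times N$ matrix $M$ with rows $x^\mu-(u\cdot x^\mu)u$, $\mu\in\mathcal S$, has all its singular values within $\tau\sqrt N$ of $\sqrt N$.

*The correction.* Given a good pair, let $y$ be the shortest solution of $My=(1,\dots,1)^{\mathsf T}$. Then $y\perp u$ and $\|y\|^2\le\beta/(1-\tau)^2$. The unit vector along $bu+y/\|y\|^2$ has scalar product at least $(b^2+\|y\|^{-2})^{1/2}$ with every pattern in $\mathcal S$. For large $\alpha$,

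$$b^2+\|y\|^{-2}\ge b^2+L/\Psi=2r^2L+L^{1/3}\ge r^2A^2 .$$

Thus a good pair implies $K\ge k$, where $K=\max_{\|u\|=1}\#\{\mu\le n:u\cdot x^\mu\ge rA\}$. We estimate the moments of

$$\mathcal Z=\sum_{\mathcal S}\omega\{u:(u,\mathcal S)\text{ is good}\}.$$

*The mean.* Fix $(u,\mathcal S)$ and tilt the entries $x_j^\mu$, $\mu\in\mathcal S$, to have means $\tanh(bu_j)$. Their variances tend to one uniformly. Apply (E3) with $s^2=k\log L$, after normalizing the columns. Except with tilted probability $2L^{-k}$, the centred pattern matrix $\tilde M$ has singular values within $\tau\sqrt N/2$ of $\sqrt N$.

On the event (i), each row of $M-\tilde M$ equals $\tanh(bu)-(u\cdot x^\mu)u$, with $\tanh$ applied to each coordinate. Its norm is at most $1/b+o(1)$. Hence $\|M-\tilde M\|\le\sqrt k\le\tau\sqrt N/2$. On the same event, the density of the original law with respect to the tilted law is

$$\exp\Big[k\Lambda_u(b)-b\sum_{\mu\in\mathcal S}u\cdot x^\mu\Big]\le e^{-kb^2/2}.$$

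The probability that (ii) fails given (i) is therefore at most

$$2L^{-k}e^{-kb^2/2}(\nu/2)^{-k}\le2(Cb/L)^k\to0 .$$

It follows that $E\mathcal Z=\binom nk\nu^ke^{o(N)}$.

*The second moment.* Condition on the patterns of a good pair $(u,\mathcal S)$, and let $\mathcal S'$ share $j\ge1$ indices with $\mathcal S$. By (i) and (ii), the mean $\bar x$ of the shared patterns satisfies

$$\|\bar x\|^2\le b^2+3+(1+\tau)^2N/j\le b^2+N'/j,\qquad N'=(1+2\tau)^2N .$$

If $(u',\mathcal S')$ is good, then $u'\cdot\bar x\ge b$. A cap $\{u':u'\cdot e\ge q\}$, with $\|e\|=1$ and $0\le q\le1$, has measure at most $(1-q^2)^{(N-1)/2}$. The possible $u'$ therefore have measure at most $(1+jb^2/N')^{-(N-1)/2}$, a bound that also holds for $j=0$.

The other $k-j$ patterns of $\mathcal S'$ are independent of the conditioning and contribute at most $\nu^{k-j}e^{o(N)}$. There are at most $\binom nk\binom kj(k/n)^j$ choices of $\mathcal S'$. Concavity of the logarithm gives $1+jb^2/N'\ge(1+kb^2/N')^{j/k}$. Summing over $j$, we obtain

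$$\frac{E\mathcal Z^2}{(E\mathcal Z)^2}\le e^{o(N)}(1+\chi)^k,\qquad\chi=\frac k{n\nu}\left(1+\frac{\beta b^2}{(1+2\tau)^2}\right)^{-1/(2\beta)}.\tag{8}$$

Now $\log(k/n\nu)\le DL+O(L^{1/3})$. Moreover $\beta b^2\ge(1-\delta)(z-1)$ and $1/(2\beta)=DL/[(1-\delta)\log z]$. Hence

$$\log\chi\le DL\left[1-\frac1{(1+2\tau)^2}\,\frac{\log(1+(1-\delta)(z-1))}{(1-\delta)\log z}\right]+O(L^{1/3}).$$

The last fraction exceeds one by strict concavity, and tends to $1/(1-\delta)$ as $z\to\infty$. It is therefore bounded away from one on $z\ge1+c$. Since $DL\ge c\sqrt L$, we have $\chi\to0$ as $\alpha\to\infty$.

*Concentration.* By (8) and the Cauchy–Schwarz inequality, $P(K\ge k)\ge e^{-\chi k-o(N)}$. Then (E2) gives

$$P(K\le(1-\delta)k)\le e^{-(\delta^2/4-\chi)k+o(N)},$$

which tends to zero once $\chi<\delta^2/4$. ∎

### 2.3. Core and bulk of the weight vector

We split $w=a+v$ at a level $\eta>0$. The *core* $a$ consists of the coordinates with $|w_j|>\eta$, of which there are at most $\eta^{-2}$. The *bulk* $v$ consists of the rest. Such splittings are standard for threshold functions [16].

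We need two facts about $Z=v\cdot\xi$. The first is an elementary local tail comparison, of the kind studied in [17].

**Lemma 1.** *If $\|v\|\le1$, $\|v\|_\infty\le\kappa/2$ and $s\ge0$, then*

$$P(Z\ge s+\kappa)\le2\kappa^{-2}P(|Z-s|<\kappa).$$

*Proof.* Let $\varphi(y)=\min\{1,(y-s)_+/\kappa\}$ and $Z_j=Z-v_j\xi_j$. Then

$$\kappa P(Z\ge s+\kappa)\le E[Z\varphi(Z)]=\tfrac12\sum_j|v_j|\,E[\varphi(Z_j+|v_j|)-\varphi(Z_j-|v_j|)].$$

The difference in the $j$th term is at most $2|v_j|/\kappa$. It vanishes unless $Z_j-|v_j|\in(s-\kappa,s+\kappa)$, an event of probability at most $2P(|Z-s|<\kappa)$. Summing over $j$ proves the claim. ∎

The second fact is a converse to Chernoff's bound, obtained by Cramér's change of measure. For (2) it is essential that its error is $o(\sqrt\ell)$ uniformly in $v$.

**Lemma 2.** *There are absolute constants $C$ and $\ell_0$ such that, for any $v$, if $\ell\ge\ell_0$ and $P(Z\ge B_0)\le e^{-\ell}$, then*

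$$\Lambda_v^*(B)\ge(B/B_0)^2(\ell-C\ell^{1/3})\qquad\text{for all }B\ge B_0 .$$

*Proof.* By symmetry $B_0>0$. Since $\log\cosh\sqrt y$ is concave, $\Lambda_v(qs)\le q^2\Lambda_v(s)$ for $q\ge1$. Thus $\Lambda_v^*(qB_0)\ge q^2\Lambda_v^*(B_0)$, and it suffices to take $B=B_0$.

Let $v$ have $n_0$ non-zero coordinates. If $n_0\log2<\ell$, the largest value of $Z$ has probability greater than $e^{-\ell}$. Then $B_0>\|v\|_1$ and $\Lambda_v^*(B_0)=\infty$.

Otherwise put $d=C_3\ell^{1/3}$, with $C_3$ a large constant. The function

$$R(s)=s\Lambda_v'(s)-\Lambda_v(s)=\sum_j\int_0^{s|v_j|}y\operatorname{sech}^2y\,dy$$

increases from 0 to $n_0\log2$. Choose $s$ with $R(s)=\ell-2d$.

Under the law $\tilde P$ tilted by $e^{sZ}$, the variable $Y=s(Z-\Lambda_v'(s))$ is a sum of independent centred terms. With $y_j=s|v_j|$, their variances are $y_j^2\operatorname{sech}^2y_j$ and their absolute third moments are at most $2y_j^3\operatorname{sech}^2y_j$. Both are bounded by a constant times the $j$th term of $R(s)$, which is of order $\min(y_j^2,1)$. So the variance $V$ of $Y$ and the sum of the third moments are both at most $C\ell$.

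If $V\le d^2/2$, Chebyshev's inequality gives $\tilde P(|Y|\le d)\ge\frac12$. If $V>d^2/2$, the Berry–Esseen theorem gives

$$\tilde P(|Y|\le d)\ge V^{-1/2}(cd-C\ell/d^2)\ge c\,\ell^{-1/2}$$

for $C_3$ large enough. Since $dP/d\tilde P=e^{-R(s)-Y}$, in both cases

$$P(|Y|\le d)\ge c\,\ell^{-1/2}e^{-\ell+d}>e^{-\ell}.$$

Hence $B_0>\Lambda_v'(s)-d/s$, and $\Lambda_v^*(B_0)\ge R(s)-d=\ell-3d$. ∎

We can now describe every perceptron that stores at least half of the patterns. Let

$$t=\min_{\xi\in\{-1,1\}^N}|a\cdot\xi-\theta|$$

be the margin achieved by the core and the threshold alone.

**Proposition 3.** *Fix $\kappa>0$ and $0<\eta\le\kappa/2$. For large $\alpha$, w.h.p. every $(w,\theta)$ with $\Delta\ge0$ has $t\ge\kappa$ and satisfies*

$$N\Delta\le\#\{\mu:v\cdot x^\mu\ge t+\kappa\}+N/\alpha,\tag{9}$$

$$\Lambda_v^*(t+\kappa)\ge\left(\frac{t+\kappa}{t-\kappa}\right)^2(L-CL^{1/3}).\tag{10}$$

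*The right-hand side of (10) is read as $+\infty$ if $t=\kappa$.*

*Proof.* Put $T=a\cdot\xi-\theta$ and $f=\operatorname{sgn}T$. Relative to the rule $f$, patterns are gained and lost on the events

$$\mathcal A=\{\zeta=-f,\ \zeta h\ge\kappa\},\qquad\mathcal B=\{\zeta=f,\ \zeta h<\kappa\}.$$

By (E4),

$$\Delta\le\alpha[\hat P(\mathcal A)-\hat P(\mathcal B)]+1/\alpha.\tag{11}$$

Every pattern in $\mathcal A$ has $v\cdot x\ge t+\kappa$, which proves (9).

Since $Z$ is symmetric and independent of $T$,

$$P(\mathcal A)=\tfrac12P(Z\ge|T|+\kappa),\qquad P(\mathcal B)=\tfrac12P(Z>|T|-\kappa).$$

Lemma 1, applied conditionally on $T$, gives $P(\mathcal B)-P(\mathcal A)\ge cP(\mathcal B)$. If $\Delta\ge0$, then (11) and (E1) imply

$$cP(\mathcal B)\le C\sqrt{P(\mathcal B)L/\alpha}+CL/\alpha,$$

so $P(\mathcal B)\le CL/\alpha$. The event $|T|=t$ has probability at least $2^{-1/\eta^2}$. Therefore

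$$P(Z>t-\kappa)\le CL/\alpha .$$

For large $\alpha$ this is below $\frac12$, which forces $t\ge\kappa$. To obtain (10), apply lemma 2 with $\ell=L-\log(CL)$ and $B=t+\kappa$, and let $B_0$ decrease to $t-\kappa$. ∎

## 3. Discussion

We treat the perceptron without threshold in section 3.1 and the perceptron with threshold in section 3.2. Both error rates are given by $\Psi$, at different arguments. In section 3.3 we turn to the onset of condensation.

### 3.1. Error rate and weights of the perceptron without threshold

**Theorem 1.** *Let $\theta=0$, fix $\kappa$, and let $\alpha\to\infty$.*

*(a) If $0<\kappa<1$, the optimal perceptrons satisfy*

$$\Delta\simeq\frac1L\,\Psi\!\left(\frac{1+\kappa}{1-\kappa}\right),\qquad\|w\|_\infty\to1 .$$

*(b) If $\kappa=1$ and $\alpha$ is large, w.h.p. every optimal $w$ has exactly one non-zero coordinate.*

*(c) If $1<\kappa\le\sqrt2$, w.h.p. the optimal error rate is $\frac34+O(\alpha^{-1/2})$.*

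*Proof.* (a) For the lower bound, choose $a_1,\sigma>0$ with $a_1^2+\sigma^2=1$ and $\sigma A=a_1-\kappa$. Then $a_1\to1$, and

$$r=\frac{a_1+\kappa}{a_1-\kappa}\to\frac{1+\kappa}{1-\kappa}.$$

Write $x=(x_1,x')$ and take $w=(a_1,\sigma u)$, with $u$ a unit vector in $\mathbb R^{N-1}$. A pattern with $x_1=-1$ is stored if $u\cdot x'\ge rA$. A pattern with $x_1=1$ is stored unless $u\cdot x'<-A$.

Each group has $p/2+o(N)$ members. Choose $u$ by proposition 2, using only the first group. It is then independent of the vectors $x'$ in the second group, so by (7) that group w.h.p. suffers at most $N/L^2$ losses. Hence

$$\Delta\ge(1-\delta)^2\Psi(r)/L-2/L^2 .$$

For the upper bound, take $\eta=\kappa/2$. Choose the signs of the core inputs one at a time, each term opposing the current partial sum. This shows that $t\le\|w\|_\infty$. Now fix $\rho\in(\kappa,1]$. By propositions 3 and 1, w.h.p. every $w$ with $\|w\|_\infty\le\rho$ has

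$$\Delta\le\frac{1+\delta}L\,\Psi\!\left(\frac{\rho+\kappa}{\rho-\kappa}\right)+\frac1\alpha .$$

For $\rho=1$ this matches the lower bound. For $\rho<1$ and small $\delta$ it falls below the lower bound, because $\Psi$ is strictly decreasing.

(b) One of the vectors $(\pm1,0,\dots,0)$ has $\Delta\ge0$. Proposition 3 therefore gives $1\le t\le\|w\|_\infty$ for every optimal $w$.

(c) Keller and Klein [18] proved Tomaszewski's conjecture that $P(|w\cdot\xi|\le1)\ge\frac12$ for every unit vector $w$. Hence $P(w\cdot x\ge\kappa)\le\frac14$, with equality for $w=(1,1,0,\dots,0)/\sqrt2$. The claim follows from (E1). ∎

Part (a) is equation (1). For Gaussian inputs every unit vector stores a pattern with probability $H(\kappa)$, and uniform convergence confirms the limit $1-H(\kappa)$ of [5]. The different limits in theorem 1 are due to the binary inputs.

### 3.2. Error rate and weights of the perceptron with threshold

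**Theorem 2.** *Fix $\kappa>0$ and optimize over $w$ and $\theta$. As $\alpha\to\infty$,*

$$\Delta\simeq\frac{\log L}{8\kappa\sqrt{2L}},\qquad|\theta|\simeq\sqrt{2L},\qquad\|w\|_\infty\to0 .$$

*Proof.* For fixed $0<\rho\le1$, put $r_\rho=1+2\kappa/(\rho\sqrt{2L})$. By (4),

$$\frac{\Psi(r_\rho)}L\sim\rho\,\frac{\log L}{8\kappa\sqrt{2L}}.\tag{12}$$

For the lower bound, take $\theta=A+\kappa$. Choose $w$ by proposition 2 with $r=r_1$, using only patterns with target $+1$. Since $r_1A\ge A+2\kappa$, the selected patterns are stored. A pattern with target $-1$ is stored unless $w\cdot\xi>A$. As before, (7) gives $\Delta\ge(1-\delta)^2\Psi(r_1)/L-2/L^2$.

For the upper bound, fix $\eta\le\frac12\min(\kappa,1)$. Suppose that $\Delta\ge0$ and that

$$t-\kappa\le\rho\sqrt{2L}\qquad\text{or}\qquad\|v\|\le\rho.\tag{13}$$

If the first condition holds, (10) gives $\Lambda_v^*(t+\kappa)\ge r_\rho^2(L-CL^{1/3})$. If only the second holds, then $\Lambda_v(s)\le\rho^2s^2/2$ gives

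$$\Lambda_v^*(t+\kappa)\ge(t+\kappa)^2/(2\rho^2)\ge r_\rho^2L .$$

In both cases (9) and proposition 1 yield $\Delta\le(1+\delta)\Psi(r_\rho)/L+1/\alpha$. Condition (13) always holds for $\rho=1$, which proves the formula for $\Delta$.

By (12), at large load an optimal perceptron violates (13) for each fixed $\rho<1$. Taking $\rho=\sqrt{1-\eta^2}$ shows that its core is empty. Thus $\|w\|_\infty\le\eta$ and $t=|\theta|$. Taking $\rho=1-\delta$ then gives $|\theta|>(1-\delta)\sqrt{2L}$.

Finally, $|\theta|\ge(1+\delta)\sqrt{2L}$ would imply $\Lambda_v^*(t+\kappa)\ge(1+\delta)^2L$. Proposition 1 would then give $\Delta=O(1/L)$, which is not optimal. ∎

For Ising weights, the replica prediction of [5, equations (41) and (43)] is $\Delta\simeq\log2/(2\kappa\sqrt{2L})$. Theorem 2 has the same form, with the entropy $\log2$ of a binary weight replaced by $\frac14\log\log\alpha$.

The two theorems also show what the substitute costs. To obtain an effective threshold of order $\sqrt L$, the construction in theorem 1 shrinks its bulk to norm of order $1/\sqrt L$. This magnifies the stability that the bulk must deliver by the same factor. For fixed $\kappa<1$, a true threshold therefore achieves a value of $\Delta$ that is larger by a factor of order $\sqrt L\log L$.

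### 3.3. The condensation transition at small stability

We return to $\theta=0$ and use as order parameter the squared norm of the core at level $\eta=\kappa^2$,

$$Q(w)=\sum_{j:\,|w_j|>\kappa^2}w_j^2 .$$

**Theorem 3.** *There are absolute constants $0<c_1<c_2$ with the following property. For every sufficiently small $\delta>0$ there is $\kappa_0>0$ such that, if $0<\kappa<\kappa_0$ and $\alpha\kappa^2\ge\delta$, then w.h.p. every optimal weight vector without threshold has*

$$Q<\delta\qquad\text{or}\qquad Q>0.7 .$$

*The first alternative holds if $\alpha\kappa^2\le c_1$, and the second if $\alpha\kappa^2\ge c_2$.*

*Proof.* In this proof $c$ and $C$ are absolute. Write $w=a+\sigma u$, with $\|u\|=1$ and $\sigma^2=1-Q$. For $\sigma>0$, put

$$\tilde a=a/\sigma,\qquad s=\|\tilde a\|^2=\frac Q{1-Q},\qquad m=E\,e^{-(\tilde a\cdot\xi)^2/2}\ge e^{-s/2},$$

where the inequality is Jensen's. Let $\Pi(w)=P(|w\cdot\xi|<\kappa)$, so that a pattern is stored with probability $\frac12(1-\Pi)$.

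*Step 1: large loads.* A coordinate vector of suitable sign has $\Delta\ge0$. By (E1), every optimal $w$ therefore has $\Pi\le C/\sqrt\alpha$. If $Q\le0.7$, then $s\le\frac73$, and the Berry–Esseen theorem applied to the bulk gives

$$\Pi=\sqrt{2/\pi}\,\kappa m/\sigma+O(\kappa^2)\ge c\kappa.\tag{14}$$

These bounds are incompatible when $\alpha\kappa^2\ge c_2$, for $c_2$ large enough.

From now on $\delta\le\alpha\kappa^2\le c_2$. We write $o(1)$ for errors that vanish when $N\to\infty$ and then $\kappa\to0$, uniformly in this range and in $w$.

*Step 2: gain and cost.* Define

$$X(w)=\frac1{2\sqrt{pN}}\sum_\mu\zeta^\mu\operatorname{sgn}(w\cdot\xi^\mu),\qquad\lambda=\kappa\sqrt{\frac\alpha{2\pi}} .$$

Counting the stored patterns gives

$$\Delta/\sqrt\alpha=X(w)-\sqrt\alpha\,\hat P(\zeta=\operatorname{sgn}h,\ |h|<\kappa)\le X(w).\tag{15}$$

By (14) and (E1),

$$\Delta/\sqrt\alpha=X(w)-\lambda m/\sigma+o(1)\qquad\text{if }Q\le0.7.\tag{16}$$

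Let $d(w,w')$ be the probability that $\operatorname{sgn}(w\cdot\xi)\ne\operatorname{sgn}(w'\cdot\xi)$. Split this event into two equally likely parts, according to which output equals $\zeta$. Applying (E1) to both parts gives, for fixed small $\gamma$,

$$d(w,w')\le\gamma\quad\Longrightarrow\quad|X(w)-X(w')|\le C\sqrt{\gamma\log(1/\gamma)}.\tag{17}$$

*Step 3: Gaussian comparison.* Let $G$ be the centred Gaussian process on the unit sphere with covariance $\arcsin(u\cdot u')/(2\pi)$. Then $E(G(u)-G(u'))^2=\arccos(u\cdot u')/\pi$. Put $\Gamma=N^{-1/2}E\max G$. The Sudakov and Dudley inequalities give $c\le\Gamma\le C$. We claim that w.h.p.

$$\max_{Q(w)=0}X(w)\ge\Gamma-o(1),\qquad X(w)\le\sqrt m\,\Gamma+o(1)\quad\text{whenever }\sigma\ge\kappa^{3/2}.\tag{18}$$

The replacement of a highly loaded system by a Gaussian one is in the spirit of [19], and the comparison with an error term is as in [20].

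If $\sigma\ge\kappa^{3/2}$, then $\|u\|_\infty\le\sqrt\kappa$ and $\|\tilde a\|\le\kappa^{-3/2}$. Also $X(w)=X(\tilde a+u)$. Round the coordinates of $\tilde a$ to multiples of $\kappa^3$. At most $\kappa^{-4}$ of them are non-zero, so $\tilde a$ moves by at most $\kappa$. This changes $m$ by $o(1)$. Since $u\cdot\xi$ is nearly Gaussian, it changes the output with probability $o(1)$. By (17), it suffices to treat the rounded vectors, whose number is polynomial in $N$.

Fix one of them, and let $u$ range over the unit vectors that vanish on its support and have $\|u\|_\infty\le\sqrt\kappa$. The derivative of a Gaussian quadrant probability with respect to the correlation is the density at the corner. The bivariate central limit theorem, applied conditionally on the core, therefore gives

$$
\begin{aligned}
d(\tilde a+u,\tilde a+u')&=\frac1\pi\int_{u\cdot u'}^1\frac{E\,e^{-(\tilde a\cdot\xi)^2/(1+q)}}{\sqrt{1-q^2}}\,dq+o(1)\\
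&\le\frac m\pi\arccos(u\cdot u')+o(1),
\end{aligned}\tag{19}
$$

with equality up to $o(1)$ if $\tilde a=0$. The error is uniform even for degenerate correlations, since the indicators can be smoothed at a cost controlled by the one-dimensional marginals.

Take a Euclidean $\gamma$-net of these vectors $u$, with at most $(3/\gamma)^N$ points. By (17) and (19), restricting $X$ to the net changes its maximum by at most $C\sqrt{\gamma\log(1/\gamma)}$. On the net put

$$V_u^\mu=\tfrac12\zeta^\mu\operatorname{sgn}((\tilde a+u)\cdot\xi^\mu),\qquad F=y^{-1}\log\sum_u\exp\Big(y\sum_\mu V_u^\mu\Big),\qquad y=\alpha^{-1/3}.$$

Then $F$ is within $y^{-1}N\log(3/\gamma)$ of $\max_u\sum_\mu V_u^\mu$.

Replace the vectors $V^\mu$ one at a time by Gaussian vectors with the same covariance. Each replacement changes $EF$ by $O(y^2)$. To see this, expand $\log\langle e^{yV}\rangle$ in $y$, where $\langle\cdot\rangle$ is the Gibbs average defined by the other patterns. The first two orders agree in expectation. The third derivative at $y'\in[0,y]$ is bounded by $C\langle|V|^3e^{y'V}\rangle\langle e^{-y'V}\rangle$, whose mean is bounded for both laws. After division by $\sqrt{pN}$, the total error is $O(\alpha^{-1/6}\log(3/\gamma))=o(1)$.

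Each Gaussian vector has mean squared increments $d$. By (19) and the Sudakov–Fernique inequality, the expected maximum of $X$ on the net is at most $\sqrt m\,\Gamma+o(1)$. Here the error in (19) is absorbed by adding independent Gaussians of variance $o(1)$ at the points of the net, which costs $o(1)\sqrt{\log(3/\gamma)}$.

For the lower bound, take $\tilde a=0$ and a net of $U_0=\{u:\|u\|_\infty\le\kappa^2\}$. The comparison now holds in both directions. By Dudley's inequality, passing from this net to $U_0$ changes $N^{-1/2}E\max G$ by at most $C\sqrt{\gamma\log(1/\gamma)}$. A uniformly rotated copy of $U_0$ contains a given maximizer of $G$ with probability tending to one. Rotation invariance thus gives $N^{-1/2}E\max_{U_0}G=\Gamma-o(1)$.

Finally, one pattern changes $X$ by at most $(pN)^{-1/2}$. By the bounded differences inequality, each maximum of $X$ is within $N^{-1/3}$ of its mean, except with probability $2e^{-2N^{1/3}}$. A union bound over the rounded cores, followed by $\gamma\to0$, proves (18).

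*Step 4: the forbidden interval.* By (16), (18) and comparison with a coordinate vector, the optimal value satisfies

$$\Delta/\sqrt\alpha\ge\max(0,\Gamma-\lambda)-o(1).\tag{20}$$

If $\delta\le Q\le0.7$, then $\delta\le s\le\frac73$, and (16) and (18) give

$$\Delta/\sqrt\alpha\le\sqrt m\,(\Gamma-\lambda)-\lambda\sqrt m\left(\frac{\sqrt m}\sigma-1\right)+o(1).\tag{21}$$

The first term is at most $\max(0,\Gamma-\lambda)$. For the second, note that

$$\log\frac{\sqrt m}\sigma\ge\tfrac12\log(1+s)-\frac s4 .$$

The right-hand side is concave, vanishes at $s=0$, and is positive at $s=\frac73$ because $\log\frac{10}3>\frac76$. Also $m\ge e^{-7/6}$ and $\lambda\ge\sqrt{\delta/2\pi}$. The term subtracted in (21) is therefore at least a positive constant depending only on $\delta$. By (20), such a vector is not optimal.

*Step 5: small loads.* Suppose that an optimal $w$ has $Q>0.7$.

If $\sigma\ge\kappa^{3/2}$, use $E(\tilde a\cdot\xi)^4\le3s^2$. The Paley–Zygmund inequality gives $P((\tilde a\cdot\xi)^2\ge s/2)\ge\frac1{12}$. Since $s>\frac73$, we have $m\le m_0$ for an absolute constant $m_0<1$.

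If $\sigma<\kappa^{3/2}$, Chebyshev's inequality gives $d(w,a)\le\Pi(w)+\kappa=o(1)$. By (17) and (E4), $X(w)=o(1)$.

In both cases (15) and (18) give $\Delta/\sqrt\alpha\le\sqrt{m_0}\,\Gamma+o(1)$. This contradicts (20) when $\lambda\le\frac12(1-\sqrt{m_0})\Gamma$, which holds for $\alpha\kappa^2\le c_1$ if $c_1$ is small enough. ∎

The proof shows why there is a jump. A small core of size $s$ reduces the gain from fitting the targets at first order in $s$. It can reduce the cost of the stability only at second order, since $m/\sigma\ge\sqrt{1+s}\,e^{-s/2}=1-O(s^2)$. A true threshold does not carry the factor $1/\sigma$ and reduces the cost at first order, which is consistent with the continuous transition predicted in [5].

## 4. Summary and conclusions

We have shown that a spherical perceptron without threshold, trained on unbiased binary patterns at fixed stability $0<\kappa<1$, turns one of its inputs into a threshold at large load. This recovers the limiting error rate $\frac12$ of a true threshold, but not the same approach to it. We have found both leading corrections, with their constants. At $\kappa=1$ the condensation is complete at finite load, and for $1<\kappa\le\sqrt2$ the limiting error rate is $\frac34$. The expansions are in $\log\alpha$, so they should not be read as numerical estimates at moderate loads.

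For small stability, condensation begins at loads of order $\kappa^{-2}$, and the order parameter avoids a whole interval. We have not proved that there is a single critical load. Nor have we shown that only one weight is large immediately after the jump, since theorem 1 establishes this only as $\alpha\to\infty$. These questions, and the extension to biased patterns, remain open.

## References

[1] Gardner E 1988 *J. Phys. A: Math. Gen.* **21** 257–70

[2] Gardner E and Derrida B 1988 *J. Phys. A: Math. Gen.* **21** 271–84

[3] Majer P, Engel A and Zippelius A 1993 *J. Phys. A: Math. Gen.* **26** 7405–16

[4] Whyte W and Sherrington D 1996 *J. Phys. A: Math. Gen.* **29** 3063–73

[5] West A H L and Saad D 1997 *J. Phys. A: Math. Gen.* **30** 3471–96

[6] Abbara A, Aubin B, Krzakala F and Zdeborová L 2019 Rademacher complexity and spin glasses, arXiv:1912.02729

[7] OpenAI 2026 The free energy of the spherical random perceptron, preprint, github.com/openai/math

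[8] Montanari A and Zhou K 2022 Overparametrized linear dimensionality reductions, arXiv:2206.06526

[9] Montanari A, Zhong Y and Zhou K 2021 Tractability from overparametrization: the example of the negative perceptron, arXiv:2110.15824

[10] Gerace F, Krzakala F, Loureiro B, Stephan L and Zdeborová L 2022 Gaussian universality of perceptrons with random labels, arXiv:2205.13303

[11] Montanari A and Saeed B 2022 Universality of empirical risk minimization, arXiv:2202.08832 (version of June 2026)

[12] Li Y, Long P M and Srinivasan A 2001 *J. Comput. Syst. Sci.* **62** 516–27

[13] Alon N and Spencer J H 2016 *The Probabilistic Method* 4th edn (Hoboken, NJ: Wiley)

[14] Vershynin R 2018 *High-Dimensional Probability* (Cambridge: Cambridge University Press)

[15] Frieze A M 1990 *Discrete Math.* **81** 171–5

[16] Servedio R A 2007 *Comput. Complexity* **16** 180–209

[17] Keller N and Klein O 2019 Biased halfspaces, noise sensitivity, and local Chernoff inequalities *Discrete Analysis* 2019:13

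[18] Keller N and Klein O 2022 *Adv. Math.* **407** 108558

[19] Dembo A, Montanari A and Sen S 2017 *Ann. Probab.* **45** 1190–217

[20] Chatterjee S 2005 An error bound in the Sudakov–Fernique inequality, arXiv:math/0510424
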